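\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CCRPS}{\mathrm{CCRPS}_{\mathcal{T}}}

\begin{document}
\title{Conditional CRPS: strict propriety from a single biased event}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Conditional CRPS scores a multivariate forecast by adding up the Continuous Ranked Probability Scores (CRPS) of some of its univariate conditionals. The main theorem of Roordink and Hess says that this rule is strictly proper, for discrete or absolutely continuous distributions with finite first moment, whenever the chosen conditionals include a complete chain. We give a short proof from first principles. At the first coordinate where a forecast goes wrong, its conditional probabilities are biased on some event, and least squares charges at least the square of that bias. The proof has no case distinctions, does not assume that CRPS is strictly proper, and never rebuilds a distribution from its conditionals. It applies to all distributions with finite first moment.
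\end{abstract}

\section{Introduction}
A regression model trained with squared error aims at the conditional mean of its target. If the target is the indicator $\one(Y\le z)$, that mean is a conditional probability, and letting $z$ vary gives a whole conditional distribution. The resulting loss is the Continuous Ranked Probability Score (CRPS) of Matheson and Winkler~\cite{matheson}.

For vector-valued targets, Roordink and Hess~\cite{roordink} introduced Conditional CRPS (CCRPS), which applies CRPS to one coordinate at a time, given the observed values of some others. They used it to train neural networks, and Landsgesell et al.~\cite{bench} have since adopted it in a benchmark. Its main guarantee is strict propriety~\cite[Theorem~2]{roordink}: if the conditionals include a complete chain, only the true distribution minimizes the expected score. The original proof runs through five lemmas. It treats discrete and absolutely continuous distributions separately, with two cases for each.\footnote{The continuous part also asserts that a set of positive volume contains a cube, which fails for a fat Cantor set. No such step is needed here.}

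A shorter route comes from earlier work on sequential forecasts. Dawid and Musio observe that summing strictly proper scores of successive conditionals gives a strictly proper score~\cite[Sect.~4]{dawid2015}; see also~\cite[Sect.~3.7]{dawid2014}. Pacchiardi et al.~\cite[Theorem~A.1]{pacchiardi} prove this principle, and theirs is the closest and simplest earlier argument that we know. It applies to general univariate scores. Carried out in full for CCRPS, it has four steps:
\begin{enumerate}
\item[(a)] show that univariate CRPS is strictly proper;
\item[(b)] show that the true distribution has a finite expected score;
\item[(c)] deduce from a tie in expected score that all conditionals in the chain agree almost surely under the true distribution (cf.~\cite[Theorem~8]{waghmare});
\item[(d)] recover the joint distribution from these almost sure equalities.
\end{enumerate}

However, the conditional distributions never have to be identified. We use one term of the score, and bound its excess from below by the error in an \emph{unconditional} probability. Steps (a), (c) and (d) are thereby replaced by one inequality, and (b) is a special case of the identity behind that inequality. The identity itself is classical: it is the least squares decomposition of the Brier score~\cite{brier}, integrated over thresholds. In dimension one, our argument is the usual proof of (a). The whole multivariate theorem costs only the choice of a least index and one application of Cauchy--Schwarz more.

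\paragraph{Contributions}
\begin{enumerate}
\item We give a self-contained proof of the theorem of Roordink and Hess. It consists of Lemma~\ref{lem:ls} and Appendices~\ref{app:proper} and~\ref{app:strict}.
\item The proof needs neither discreteness nor absolute continuity. An example in~\cite{roordink} is meant to rule out this extension, and we locate the error in it.
\item As a by-product, we show that the same argument covers every choice of conditionals for which CCRPS is strictly proper.
\end{enumerate}

\section{Distributional Regression}
A distributional regression model returns a forecast distribution for each value of its covariates. We fix that value, and write $P$ for the true distribution of the target $Y\in\R^d$ and $Q$ for the forecast. All expectations are taken with $Y\sim P$.

\subsection{Proper Scoring Rules}
A scoring rule charges a loss $R(Q,y)$ when $Q$ is forecast and $y$ is observed. It is \emph{proper} for a class of distributions if
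\[
\E\,R(P,Y)\le \E\,R(Q,Y)
\]
for all $P,Q$ in the class, and \emph{strictly proper} if the inequality is strict whenever $Q\ne P$~\cite{gneiting}. For a univariate forecast with cumulative distribution function (CDF) $G$,
\[
\mathrm{CRPS}(G,y)=\int_\R\bigl(G(z)-\one(y\le z)\bigr)^2\,dz\in[0,\infty].
\]

\subsection{Conditional CRPS}
A bivariate example shows both the score and the idea of the proof. We add the CRPS of the forecast for $Y_1$ to the CRPS of the forecast for $Y_2$ given the observed $Y_1$. Let $P$ and $Q$ be Gaussian with standard marginals, and with correlations $0$ and $\rho>0$. The first terms tie. Since $Q$ has the right law for $Y_1$, averaging its conditional probabilities over the \emph{true} data returns its own joint probabilities:
\[
\E\bigl[\one(Y_1\le0)\,Q(Y_2\le0\mid Y_1)\bigr]
=Q(Y_1\le0,\,Y_2\le0)>P(Y_1\le0,\,Y_2\le0).
\]
So the second forecast is biased on the event $\{Y_1\le0\}$, and a squared loss penalizes bias.

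In general, for $C\subseteq\{1,\dots,d\}$ let $y_C=(y_j)_{j\in C}$, and let $Q_C$ be the law of $Y_C$ under $Q$. For $C=\emptyset$ this is the unique law on a one-point space. For $v\notin C$, a \emph{conditional CDF} is a Borel function $F^Q_{v,C}(z\mid x)$ of $(x,z)$ that is a CDF in $z$ and satisfies
\begin{equation}\label{eq:cond}
Q(Y_C\in A,\ Y_v\le z)=\int_A F^Q_{v,C}(z\mid x)\,Q_C(dx)
\end{equation}
for all Borel sets $A$ and all $z\in\R$.

If $Q$ is discrete or absolutely continuous, the usual ratio of masses or of (Borel) densities gives such a function. The ratio is undefined on the $Q_C$-null set where its denominator is zero or infinite, and there we insert any fixed CDF. Conditional CDFs in fact exist for every distribution on $\R^d$~\cite[Sect.~33]{billingsley}. We need this fact only to define the score outside those two classes.

\begin{definition}[Conditional CRPS~\cite{roordink}]\label{def:ccrps}
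Let $\T$ be a set of pairs $(v,C)$ with $v\in\{1,\dots,d\}$ and $C\subseteq\{1,\dots,d\}\setminus\{v\}$. Fix conditional CDFs for each $Q$, and put
\[
\CCRPS(Q,y)=\sum_{(v,C)\in\T}\mathrm{CRPS}\bigl(F^Q_{v,C}(\cdot\mid y_C),\,y_v\bigr).
\]
The term $(v,C)$ may be replaced by $\infty$ for $y_C$ in a fixed Borel set of $Q_C$-measure zero.
\end{definition}

The last clause includes the convention of~\cite{roordink}, where an undefined conditional incurs an infinite penalty. Our results hold for every choice of the conditional CDFs and of the null sets.

\begin{theorem}[Propriety of Conditional CRPS]\label{thm:proper}
For any $\T$, the rule $\CCRPS$ is proper for the distributions on $\R^d$ with finite first moment.
\end{theorem}

This is~\cite[Theorem~1]{roordink}. It holds because conditional expectation minimizes squared error; see Appendix~\ref{app:proper}. The main theorem adds a condition on $\T$.

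\begin{theorem}[Strict propriety of Conditional CRPS]\label{thm:strict}
Suppose that, for some ordering $\phi_1,\dots,\phi_d$ of the coordinates,
\begin{equation}\label{eq:chain}
(\phi_j,\{\phi_1,\dots,\phi_{j-1}\})\in\T\qquad(1\le j\le d).
\end{equation}
Then $\CCRPS$ is strictly proper for the class of all distributions on $\R^d$ with finite first moment.
\end{theorem}

The proof, in Appendix~\ref{app:strict}, repeats the bivariate example at the first coordinate where $Q$ departs from $P$. Restricting to distributions that are discrete or absolutely continuous gives~\cite[Theorem~2]{roordink}, including pairs with one distribution of each kind. The unrestricted statement contradicts~\cite[Appendix~A.4]{roordink}, whose example we recompute in Appendix~\ref{app:example}.

\subsubsection{Other specifications}
The chain~\eqref{eq:chain} serves only to find one suitable term, and a weaker condition does this too. Let $\K$ be the smallest family of subsets of $\{1,\dots,d\}$ that contains $\emptyset$, is closed under taking subsets, and satisfies
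\begin{equation}\label{eq:closure}
C\in\K\ \text{ and }\ (v,C)\in\T\quad\Longrightarrow\quad C\cup\{v\}\in\K.
\end{equation}

\begin{theorem}[Strictly proper specifications]\label{thm:iff}
The rule $\CCRPS$ is strictly proper for the distributions on $\R^d$ with finite first moment if and only if $\{1,\dots,d\}\in\K$.
\end{theorem}

This supplement is related to the classical question of when conditionals determine a joint distribution, surveyed by Arnold et al.~\cite{arnold}. Its proof, in Appendix~\ref{app:iff}, borrows a secret sharing construction~\cite{ito,benaloh}. It is not used for Theorem~\ref{thm:strict}.

\section{Conclusion}
Conditional CRPS is a sum of integrated squared errors, and its strict propriety can be read from a single one of them. Where a forecast first goes wrong, the conditioning variables still have the correct law. An error in a joint probability is therefore a bias under the true distribution, and the expected score rises by at least the integral of its square. Densities, atoms and the chain rule factorization play no part in the argument.

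\begin{thebibliography}{99}
\bibitem{arnold} Arnold, B.C., Castillo, E., Sarabia, J.M.: Conditionally specified distributions: an introduction. Statistical Science \textbf{16}(3), 249--274 (2001)

\bibitem{benaloh} Benaloh, J., Leichter, J.: Generalized secret sharing and monotone functions. In: CRYPTO '88. LNCS, vol.~403, pp.~27--35. Springer (1990)

\bibitem{billingsley} Billingsley, P.: Probability and Measure, 3rd edn. Wiley (1995)

\bibitem{brier} Brier, G.W.: Verification of forecasts expressed in terms of probability. Monthly Weather Review \textbf{78}(1), 1--3 (1950)

\bibitem{dawid2014} Dawid, A.P., Musio, M.: Theory and applications of proper scoring rules. Metron \textbf{72}, 169--183 (2014). arXiv:1401.0398

\bibitem{dawid2015} Dawid, A.P., Musio, M.: Bayesian model selection based on proper scoring rules. Bayesian Analysis \textbf{10}(2), 479--499 (2015). arXiv:1409.5291

\bibitem{gneiting} Gneiting, T., Raftery, A.E.: Strictly proper scoring rules, prediction, and estimation. Journal of the American Statistical Association \textbf{102}(477), 359--378 (2007)

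\bibitem{ito} Ito, M., Saito, A., Nishizeki, T.: Secret sharing scheme realizing general access structure. Electronics and Communications in Japan, Part III \textbf{72}(9), 56--64 (1989)

\bibitem{bench} Landsgesell, J., Knoll, P., Wenzel, T., Niepert, M.: Multivariate ScoringBench: benchmarking multivariate joint distributional regression. arXiv:2612.28489 (2026)

\bibitem{matheson} Matheson, J.E., Winkler, R.L.: Scoring rules for continuous probability distributions. Management Science \textbf{22}(10), 1087--1096 (1976)

\bibitem{pacchiardi} Pacchiardi, L., Adewoyin, R.A., Dueben, P., Dutta, R.: Probabilistic forecasting with generative networks via scoring rule minimization. Journal of Machine Learning Research \textbf{25} (2024). arXiv:2112.08217

\bibitem{roordink} Roordink, D., Hess, S.: Scoring rule nets: beyond mean target prediction in multivariate regression. arXiv:2409.14456 (2024)

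\bibitem{waghmare} Waghmare, K., Ziegel, J.: Proper scoring rules for estimation and forecast evaluation. arXiv:2504.01781 (2025)
\end{thebibliography}

\appendix
\section{Proofs}
Let $Y\sim P$. For a given pair $(v,C)$, abbreviate
\[
I_z=\one(Y_v\le z),\qquad F_z=F^P_{v,C}(z\mid Y_C),\qquad G_z=F^Q_{v,C}(z\mid Y_C).
\]
The only helper result is the classical least squares identity.

\begin{lemma}[Least squares]\label{lem:ls}
Let $H_z=h(Y_C,z)$, where $h$ is Borel with values in $[0,1]$. Then, in $[0,\infty]$,
\begin{equation}\label{eq:ls}
\E\int_\R(H_z-I_z)^2\,dz=\E\int_\R(F_z-I_z)^2\,dz+\int_\R\E\bigl[(H_z-F_z)^2\bigr]\,dz.
\end{equation}
\end{lemma}
\begin{proof}
Equation~\eqref{eq:cond} says that $F_z=\E[I_z\mid Y_C]$. Since $H_z-F_z$ is a bounded function of $Y_C$, we have $\E[(H_z-F_z)(F_z-I_z)]=0$. Expand the square of $(H_z-F_z)+(F_z-I_z)$, take expectations, and integrate over $z$ using Tonelli's theorem. \qed
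\end{proof}

\subsection{Non-strict propriety of CCRPS}\label{app:proper}
\begin{proof}[of Theorem~\ref{thm:proper}]
The infinite penalties in Definition~\ref{def:ccrps} almost surely do not affect the score of $P$, and they can only raise the score of $Q$. Taking $H_z=G_z$ in~\eqref{eq:ls} and summing over $\T$ therefore gives
\begin{equation}\label{eq:gap}
\E\,\CCRPS(Q,Y)\ \ge\ \E\,\CCRPS(P,Y)+\sum_{(v,C)\in\T}D_{v,C},
\end{equation}
where $D_{v,C}=\int_\R\E[(G_z-F_z)^2]\,dz\ge0$. \qed
\end{proof}

\subsection{Strict propriety of CCRPS}\label{app:strict}
\begin{proof}[of Theorem~\ref{thm:strict}]
Let $Q\ne P$. For $H_z=\one(0\le z)$, the left side of~\eqref{eq:ls} equals $\E|Y_v|<\infty$. Hence $\E\,\CCRPS(P,Y)$ is finite, and by~\eqref{eq:gap} it suffices to find one positive $D_{v,C}$.

Take the least $k$ for which $(Y_{\phi_1},\dots,Y_{\phi_k})$ has different laws under $P$ and $Q$. Then $v=\phi_k$ and $C=\{\phi_1,\dots,\phi_{k-1}\}$ satisfy
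\begin{equation}\label{eq:first}
(v,C)\in\T,\qquad P_C=Q_C,\qquad P_{C\cup\{v\}}\ne Q_{C\cup\{v\}}.
\end{equation}
Different laws have different joint CDFs, so for some Borel set $A$ the right-continuous function
\[
b(z)=Q(Y_C\in A,\ Y_v\le z)-P(Y_C\in A,\ Y_v\le z)
\]
is nonzero at a point, and hence on an interval. Because $Q_C=P_C$, Equation~\eqref{eq:cond} gives $b(z)=\E[\one(Y_C\in A)(G_z-F_z)]$. By Cauchy--Schwarz,
\[
D_{v,C}=\int_\R\E\bigl[(G_z-F_z)^2\bigr]\,dz\ \ge\ \int_\R b(z)^2\,dz\ >\ 0.
\]
This proves the theorem. \qed
\end{proof}

\subsection{Partially continuous distributions}\label{app:example}
Let $d\ge2$. The example in~\cite[Appendix~A.4]{roordink} takes $P$ to be standard Gaussian on $\R^d$, and $Q$ to be the equal mixture of $P$ and the law of $(Z,\dots,Z)$ with $Z\sim\mathcal N(0,1)$. It is claimed there that the two expected scores agree for every $\T$. The argument treats the event that all conditioning coordinates coincide as $P$-null. When there is only one conditioning coordinate, however, that event is certain.

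Indeed, let $C=\{j\}$, and let $\Phi$ be the standard Gaussian CDF. The coordinate $Y_j$ has the same law in both components of $Q$, so conditioning on it leaves the weights at $\frac12$. Thus, almost surely, $F_z=\Phi(z)$ and $G_z=\frac12\Phi(z)+\frac12\one(Y_j\le z)$. It follows that
\[
D_{v,\{j\}}=\frac14\int_\R\Phi(z)\bigl(1-\Phi(z)\bigr)\,dz>0.
\]
Every chain contains such a term, namely $(\phi_2,\{\phi_1\})$. So $Q$ has a strictly larger expected score than $P$, in agreement with Theorem~\ref{thm:strict}.

\subsection{Strictly proper specifications}\label{app:iff}
\begin{proof}[of Theorem~\ref{thm:iff}]
Suppose that $\{1,\dots,d\}\in\K$, and let $Q\ne P$. The family $\{S:P_S=Q_S\}$ contains $\emptyset$, is closed under taking subsets, and omits $\{1,\dots,d\}$. By the minimality of $\K$, it must violate the closure rule~\eqref{eq:closure}. So some pair satisfies~\eqref{eq:first}, and the proof in Appendix~\ref{app:strict} applies to that pair.

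Now suppose that $\{1,\dots,d\}\notin\K$. We share a bit $s\in\{0,1\}$ among the coordinates, following~\cite{ito,benaloh}. Independently for each $S\notin\K$, draw bits $(r_{S,j})_{j\in S}$ uniformly, subject to having sum $s$ modulo~$2$. Let $Y_j$ be an integer encoding all the bits with second index $j$, and let $R^s$ be the law of $Y$. There are two kinds of coordinate set $B$.
\begin{itemize}
\item If $B\notin\K$, then $Y_B$ determines $s$, as the parity of $\sum_{j\in B}r_{B,j}$.
\item If $B\in\K$, then $B$ misses an element of every $S\notin\K$. The bits encoded in $Y_B$ are therefore independent and fair for either value of $s$, so $R^0_B=R^1_B$.
\end{itemize}
In particular, $R^0$ and $R^1$ have disjoint supports. Hence $P=\frac12R^0+\frac12R^1$ and $Q=\frac13R^0+\frac23R^1$ are distinct distributions with the same finite support.

Let $(v,C)\in\T$. If $C\in\K$, then $C\cup\{v\}\in\K$, so $P_{C\cup\{v\}}=Q_{C\cup\{v\}}$. If $C\notin\K$, each attainable value of $Y_C$ determines $s$, and given that value both $P$ and $Q$ have the conditional law of $R^s$. In either case $F_z=G_z$ on the common support. The two expected scores are therefore equal, and $\CCRPS$ is not strictly proper. \qed
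\end{proof}

\end{document}
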